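# How Many Passes Does Robust High Dimensional Expectation Maximization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many passes over an $\epsilon$-corrupted sample a gradient Expectation Maximization (EM) method needs in order to reach a given accuracy. We work under the assumptions that Wang, Guo, Li and Xu introduced for their Trimmed EM algorithm. In the worst case, every method that makes $T$ passes has normalized error at least of order $\epsilon+n^{-1/2}+\sqrt{\epsilon/\log T}$. We give an algorithm that matches this bound up to logarithmic factors when $n\ge\epsilon^{-3}$ or $\log T\le\sqrt{\epsilon n}$. Thus polynomially many passes give error about $\sqrt\epsilon$, while error linear in $\epsilon$ is attainable but takes exponentially many. In particular, the general guarantee stated for Trimmed EM needs further assumptions. For Lipschitz objectives with a strongly concave expectation, our bounds match up to absolute constants.

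## 1 Introduction

The EM algorithm is the standard tool for fitting latent variable models. Balakrishnan et al. (2017) gave local finite sample guarantees for it and for its gradient variant. Wang et al. (2015) and Yi and Caramanis (2015) extended these guarantees to sparse parameters in high dimensions.

Wang et al. (2020) then allowed an adversary to inspect the sample and replace an $\epsilon$-fraction of it. Their Trimmed EM algorithm combines a coordinate-wise trimmed mean of the gradients with hard thresholding. They assume that the population iteration contracts and that, at each fixed parameter, every coordinate of the gradient is $\xi$-sub-exponential. For an $s^*$-sparse parameter in $\mathbb R^d$, their main theorem states that logarithmically many passes give error of order
$$\xi\sqrt{s^*}\Big(\epsilon\log(nd)+\sqrt{\tfrac{\log d}{n}}\Big).\tag{1}$$

In that theorem, optimization and corruption contribute two separate errors. However, the outliers are chosen with knowledge of the clean points, and they influence where the next gradient is evaluated. They may therefore lead the algorithm to a parameter at which the *clean* points are misleading. This raises the following question: **how many passes over a corrupted sample are needed to reach a given accuracy?**

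We show that the answer is exponential. Call $\|\hat\beta-\beta^*\|_2/(\sqrt{s^*}\xi/\upsilon)$ the normalized error, where $\upsilon$ is the population curvature. Our contributions are as follows.

1. For large $s^*$, every algorithm with $T$ passes has normalized error $\Omega(\epsilon+n^{-1/2}+\sqrt{\epsilon/\log T})$ on some model satisfying the above assumptions (Theorem 2). The algorithm may split the sample, add noise, filter, restart, and compute without limit between passes.
2. We propose Consensus EM. For $T\ge n^3$ it has normalized error $\tilde O(\epsilon+n^{-1/2}+\sqrt{\epsilon/\log T}+(\epsilon/n)^{1/4})$ (Theorem 1). It needs no continuity of the individual gradients and no condition such as $n\ge s^*$.
3. We deduce that (1) does not hold in the stated generality (Corollary 1). For stochastic optimization of Lipschitz objectives, we obtain the same tradeoff without logarithmic losses (Theorem 3). There, error $O(\epsilon)$ costs $e^{\Theta(1/\epsilon)}$ passes, up to a factor polynomial in $n$.

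The auxiliary lemmas and the proofs are in the Appendix.

## 2 Related Work

Robust gradient methods usually handle the dependence between iterates and data in one of two ways. The first uses fresh samples and an adversary who does not see them in advance (Prasad et al., 2020; Alistarh et al., 2018). The second controls the gradient estimate uniformly over the parameter space (Yin et al., 2018; Diakonikolas et al., 2019; Gao et al., 2024), which costs a power of the dimension. Our adversary sees the whole sample, and our normalized error depends at most logarithmically on the dimension.

Blanc et al. (2022) and Blanc and Valiant (2025) compared adaptive adversaries with oblivious ones, who may only change the distribution. The latter paper is the closest to our upper bound. It shows that subsampling makes the two equivalent, given a sample size polynomial in the original size and in the description length of an observation. For deletions alone the description length drops out. Canonne et al. (2023) and Lechner et al. (2025) separated the two adversaries in sample complexity. Our separation concerns the number of gradient evaluations, and it persists when both adversaries permit the same statistical rate. It also differs from the computational gaps of Diakonikolas et al. (2017), which already arise for oblivious contamination.

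Overfitting through repeated use of a sample is the subject of adaptive data analysis (Dwork et al., 2015; Steinke and Ullman, 2015). There an opponent chooses the queries. Here the algorithm chooses them, and it can test a suspicious answer by querying elsewhere. Our lower bound must survive all such tests.

We borrow several ideas. The algorithm combines random subsets as in RANSAC (Fischler and Bolles, 1981), the majority ball of Nemirovski and Yudin (1983), and the intersection argument behind resilience (Steinhardt et al., 2018). The lower bound uses hidden random directions and a bounded change of variables, as in Carmon et al. (2020). It uses exponentially many random features, one of which overfits, as in Shalev-Shwartz et al. (2010) and Feldman (2016). Finally, it uses the fingerprinting principle that an accurate average is correlated with the vectors being averaged.

## 3 Preliminaries

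Let $f_\beta(y,z)$ be the joint density of an observation and a latent variable. Let $h_\beta(y)$ be the marginal density and $k_\beta(z|y)$ the conditional density. Put
$$q_y(\beta;\beta')=\int k_{\beta'}(z|y)\log f_\beta(y,z)\,dz,\qquad Q(\beta;\beta')=\mathbb E_{Y\sim h_{\beta^*}}\,q_Y(\beta;\beta').$$
Gradients are taken in the first argument. We write $g(\beta,y)=\nabla q_y(\beta;\beta)$ and $G(\beta)=\mathbb E\,g(\beta,Y)=\nabla Q(\beta;\beta)$. The true parameter $\beta^*\in\mathbb R^d$ has at most $s^*$ nonzero entries, and $\mathcal B$ is the Euclidean ball of radius $R$ around it. The map $\mathrm{trunc}_s$ keeps the $s$ entries of largest magnitude and sets the others to zero. The letters $c,C$ denote positive absolute constants.

**Assumption 1** (Wang et al., 2020). The function $Q(\cdot;\beta^*)$ is maximized at $\beta^*$, and is $\mu$-smooth and $\upsilon$-strongly concave on $\mathcal B$. For some $\gamma<\upsilon$ and all $\beta\in\mathcal B$,
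$$\|\nabla Q(\beta;\beta^*)-\nabla Q(\beta;\beta)\|_2\le\gamma\|\beta-\beta^*\|_2 .$$
For each fixed $s$-sparse $\beta\in\mathcal B$, each $j\in[d]$ and $|t|<1/\xi$,
$$\mathbb E\exp\big(t[g_j(\beta,Y)-G_j(\beta)]\big)\le\exp(\xi^2t^2/2).$$

Set $\eta=2/(\mu+\upsilon)$ and $\rho=1-2(\upsilon-\gamma)/(\mu+\upsilon)$. Balakrishnan et al. (2017) showed that these conditions on $Q$ imply
$$\|\beta+\eta G(\beta)-\beta^*\|_2\le\rho\|\beta-\beta^*\|_2\qquad(\beta\in\mathcal B).\tag{2}$$

**Definition 1** ($\epsilon$-corrupted sample). The points $y_1,\dots,y_n$ are drawn independently from $h_{\beta^*}$. An adversary who knows the model and these points replaces at most $\epsilon n$ of them, producing $z_1,\dots,z_n$. The adversary does not see the algorithm's random bits. Throughout, $0<\epsilon\le1/8$.

**Definition 2** ($T$-pass algorithm). A *pass* at $\beta$ returns $q_{z_i}(\beta;\beta)$ and $g(\beta,z_i)$ for all $i\in[n]$. A $T$-pass algorithm receives the corrupted sample, an initial point and the numerical constants above. It accesses the model only through at most $T$ passes at adaptively chosen points. It may be randomized, and its other computation is unrestricted.

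Trimmed EM with $T$ iterations is a $T$-pass algorithm.

## 4 Consensus Expectation Maximization Algorithm

Our algorithm runs gradient EM on many short random lists of samples. A run that contains no outlier cannot be steered by the values of the outliers. To locate such runs, we look for a set of samples whose removal leaves an answer that no further removal changes much.

**Algorithm 1: Consensus EM**

**Input:** the corrupted sample, $\epsilon$, an initial point $\beta^0$, the step size $\eta$, the sparsity $s$, the iteration number $K$, and a list length $N\le n/2$ divisible by $K$.

1. **Sampling step.** Draw $M=\lceil16ne^{8\epsilon N}\rceil$ independent uniform lists of $N$ distinct indices.
2. **EM step.** Cut each list into consecutive batches $I_0,\dots,I_{K-1}$ of equal size. The output of the list is $\beta^K$, where
$$\beta^{t+1}=\mathrm{trunc}_s\Big(\beta^t+\frac{\eta}{|I_t|}\sum_{i\in I_t}g(\beta^t,z_i)\Big).$$
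3. **Voting step.** For each $D\subseteq[n]$ with $|D|\le2\epsilon n$, consider the drawn lists that avoid $D$. Let $\bar\beta(D)$ be the center of a smallest ball containing more than half of their outputs. If there is no such list, put $\bar\beta(D)=\beta^0$.
4. **Selection step.** Return $\hat\beta=\bar\beta(\hat D)$, where
$$\hat D\in\arg\min_{|D|\le\epsilon n}\ \max_{|D'|\le\epsilon n}\|\bar\beta(D\cup D')-\bar\beta(D)\|_2 .$$

The algorithm makes at most $KM$ passes. Steps 3 and 4 use exhaustive search but make no passes.

**Theorem 1.** Let Assumption 1 hold with $4s^*/(1-\rho)^2\le s\le d$, and let $\beta^0\in\mathcal B$ be a fixed $s$-sparse vector. Let $\delta\in(0,1)$. Suppose that
$$80N\lceil8\epsilon N+\log(60dK/\delta)\rceil\le n\tag{3}$$
and
$$r_N:=\frac{12\,\eta\xi\sqrt s\,\log(4end)}{1-\rho}\Big(4\epsilon+\sqrt{\frac{K\log(40dK)}{N}}\Big)\le R .$$
Then, with probability at least $1-\delta-e^{-n}$,
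$$\|\hat\beta-\beta^*\|_2\le6\Big(\frac{1+\rho}2\Big)^KR+6r_N .$$

To interpret the theorem, fix $\rho$, and take $s\asymp s^*$, $\delta=1/n$ and $K$ logarithmic. Given a budget $T\ge n^3$, we may take
$$N\asymp\min\Big\{\frac{\log T}{\epsilon},\ \sqrt{\frac n\epsilon},\ \frac n{\log(nd)}\Big\},$$
provided this is at least $K$. The normalized error is then
$$\tilde O\Big(\epsilon+\frac1{\sqrt n}+\sqrt{\frac{\epsilon}{\log T}}+\Big(\frac\epsilon n\Big)^{1/4}\Big),\tag{4}$$
where $\tilde O$ hides powers of $K$ and $\log(nd)$. The last term is dominated by the others if $n\ge\epsilon^{-3}$ or $\log T\le\sqrt{\epsilon n}$.

The third term arises because a list of length $N$ is free of outliers with probability about $e^{-\epsilon N}$. Our main theorem shows that this term cannot be avoided.

**Theorem 2.** Let $T\ge2$ and $d\ge s^*\ge C\epsilon^{-1}\log^2(T/\epsilon)$. For every $T$-pass algorithm given the initial point $0$, there are a model and an adversary such that, with probability at least $1/3$,
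$$\|\hat\beta-\beta^*\|_2\ge c\,\frac{\xi\sqrt{s^*}}{\upsilon}\left(\epsilon+\frac1{\sqrt n}+\sqrt{\frac{\epsilon}{\log T}\,\min\Big\{1,\frac{s^*}n\Big\}}\right).$$
The model satisfies Assumption 1 on all of $\mathbb R^d$ and for every $s$, with $\gamma=0$, $\mu=3\upsilon$ and $\xi/\upsilon$ an absolute constant. Moreover, $\beta^*$ is supported on $[s^*]$ and $\|\beta^*\|_\infty\le2$.

The idea is as follows. Part of the parameter becomes visible only near the average of $m$ vectors that occur in the data. About $\epsilon m$ of these vectors are outliers, and each of them identifies a feature that happens to overfit the clean sample. Any query near the average is correlated with at least half of the $m$ vectors. If one of those is an outlier, the gradient displays the overfitted feature, which is indistinguishable from a true signal. Omitting all the outliers takes $e^{\Omega(\epsilon m)}$ guesses, and the false signal can have size $m^{-1/2}$.

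## 5 Implications for Some Specific Settings

### 5.1 Trimmed Expectation Maximization

**Corollary 1.** Let $\epsilon=n^{-1/2}$, $s^*=\lceil n^{3/4}\rceil$ and $d=n^2$, and let $T$ be polynomial in $n$. For large $n$, every $T$-pass algorithm has normalized error $\Omega(n^{-3/8}/\sqrt{\log n})$, with probability at least $1/3$, on some instance satisfying all hypotheses of Theorem 1 of Wang et al. (2020).

For these parameters, (1) gives normalized error $O(n^{-1/2}\log n)$. Hence that theorem is false as stated, and no change to the algorithm that keeps polynomially many passes repairs it. Its proof applies a concentration bound for a fixed $\beta$ at the data-dependent iterate $\beta^t$.

Our hard models are artificial. Their latent variable is constant, and their individual log-likelihoods are far from concave. The three concrete models of Wang et al. (2020) have much more structure, and Corollary 1 does not contradict the bounds stated for them.

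### 5.2 Corrupted Stochastic Optimization

Let $\Omega$ be a known closed Euclidean ball. Let $f(\beta,y)$ be differentiable in $\beta$, with $\|\nabla f(\beta,y)\|_2\le V$ for all $\beta\in\Omega$ and all $y$. Suppose that $F=\mathbb Ef(\cdot,Y)$ is $\upsilon$-strongly concave, with maximizer $\beta^*$ over $\Omega$. A pass returns $f(\beta,z_i)$ and $\nabla f(\beta,z_i)$ for all $i$.

Let $\mathcal E(n,\epsilon,T)$ be the infimum of those $r$ for which, in every dimension, some $T$-pass algorithm achieves $\|\hat\beta-\beta^*\|_2\le rV/\upsilon$ with probability at least $3/4$ on all such problems.

**Theorem 3.** For $n\ge100$ and $T\ge n^3$,
$$c\Big(\epsilon+\frac1{\sqrt n}+\sqrt{\frac\epsilon{\log T}}\Big)\le\mathcal E(n,\epsilon,T)\le C\Big(\epsilon+\frac1{\sqrt n}+\sqrt{\frac\epsilon{\log T}}+\Big(\frac\epsilon n\Big)^{1/4}\Big).$$
In particular, $\mathcal E(n,\epsilon,T)\asymp\epsilon+\sqrt{\epsilon/\log T}$ whenever $n\ge\epsilon^{-3}$.

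Two standard facts show where the exponential cost comes from. First, suppose that the data are i.i.d. from a law within total variation $\epsilon$ of the true one. Then stochastic gradients have bias at most $2\epsilon V$, and $n$ gradient evaluations give $r=O(\epsilon+n^{-1/2})$ by (9) below. Second, suppose that every $f(\cdot,y)$ is $\upsilon$-strongly concave. Then the maximizer of the corrupted empirical objective $\tilde F$ is within $\|\nabla\tilde F(\beta^*)-\nabla F(\beta^*)\|_2/\upsilon$ of $\beta^*$, which gives the same rate. Either restriction alone therefore removes the gap.

## 6 Conclusion

We studied the number of passes needed by gradient EM methods on a corrupted sample. Under pointwise assumptions on the gradients, and for $n$ large enough, the worst-case cost of normalized error $r$ between $\epsilon$ and $\sqrt\epsilon$ is exponential in $\epsilon/r^2$, up to logarithmic factors.

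Three questions remain open. First, we do not know whether the term $(\epsilon/n)^{1/4}$ is necessary when $n<\epsilon^{-3}$ and $\log T>\sqrt{\epsilon n}$. Second, our bounds match in the worst case over $s^*$, but not for each $s^*\ll n$. Third, it would be useful to find the weakest regularity condition on a model under which (1) is attainable with few passes.

## A Auxiliary Lemmas

We use four known facts.

- **(F1)** (Hoeffding, 1963.) Consider the average of $p$ independent variables in $[-B,B]$, or of $p$ draws without replacement from a list in $[-B,B]$. It exceeds its mean by $x$ with probability at most $e^{-px^2/(2B^2)}$. A centered $X\in[-B,B]$ satisfies $\mathbb Ee^{tX}\le e^{t^2B^2/2}$.
- **(F2)** (Pinelis, 1994.) The average of $p$ independent centered vectors of Euclidean norm at most $B$ has norm above $x$ with probability at most $2e^{-px^2/(2B^2)}$.
- **(F3)** (Vershynin, 2010, Theorem 5.39.) A $b\times m$ matrix of independent uniform signs has operator norm at most $\sqrt b+C\sqrt m+x$ with probability at least $1-2e^{-cx^2}$.
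- **(F4)** (McShane, 1934.) A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

The first lemma is a standard estimate for hard thresholding.

**Lemma 1.** If $s^*\le s\le d$ and $\|v-\bar v\|_\infty\le x$, then
$$\|\mathrm{trunc}_s(v)-\beta^*\|_2\le(1+\sqrt{s^*/s})\|\bar v-\beta^*\|_2+3\sqrt s\,x .$$

*Proof.* Let $S$ be the retained set and $S^*$ the support of $\beta^*$. Put $I=S^*\setminus S$ and $I'=S\setminus S^*$. The left side is at most $\sqrt s\,x+\|\bar v-\beta^*\|_2+\|\bar v_I\|_2$. If $I\neq\emptyset$, then $|I|/|I'|\le s^*/s$, and $|\bar v_i|\le|\bar v_j|+2x$ for all $i\in I$, $j\in I'$. Hence $\|\bar v_I\|_2\le\sqrt{s^*/s}\,\|\bar v_{I'}\|_2+2\sqrt{s^*}x$. Finally, $\|\bar v_{I'}\|_2\le\|\bar v-\beta^*\|_2$. ∎

For $N\le n/2$ and $|D|\le2\epsilon n$, a uniform list satisfies
$$\Pr(\text{the list avoids }D)\ge(1-4\epsilon)^N\ge e^{-8\epsilon N}.\tag{5}$$

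**Lemma 2.** Let Step 2 of Algor 1 be any deterministic procedure that uses only the samples in its list. Suppose that, for every $D$ with $|D|\le2\epsilon n$, at least $3/4$ of all lists avoiding $D$ give an output within $r$ of $\beta^*$ when run on the clean sample. Then, for any corruption, $\|\hat\beta-\beta^*\|_2\le6r$ with probability at least $1-e^{-n}$ over Step 1.

*Proof.* Let $D^*$ be the set of corrupted indices, and fix $D\supseteq D^*$ with $|D|\le2\epsilon n$. A list avoiding $D$ has the same output on the clean and corrupted samples. Assign a drawn list the value $X=0$ if it meets $D$. Otherwise let $X=1$ if its output is within $r$ of $\beta^*$, and $X=-1$ if not. With $p$ the probability in (5),
$$\mathbb E\,3^{-X/2}\le1-p(1-\sqrt3/2)\le e^{-p/8}.$$
So the $M$ values have a nonpositive sum with probability at most $e^{-Mp/8}\le e^{-2n}$. There are at most $2^n$ sets $D$. Thus, with probability at least $1-e^{-n}$, accurate outputs form a strict majority for all of them.

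On this event the ball defining $\bar\beta(D)$ has radius at most $r$ and contains an accurate output. Hence $\|\bar\beta(D)-\beta^*\|_2\le2r$ for every such $D$. The objective in Step 4 is therefore at most $4r$ at $D^*$, and so also at $\hat D$. Taking $D'=D^*$ gives
$$\|\bar\beta(\hat D)-\beta^*\|_2\le4r+\|\bar\beta(\hat D\cup D^*)-\beta^*\|_2\le6r.\qquad∎$$

**Lemma 3.** Let $0<\Delta<1$ and $k\ge400e^{n\Delta^2}$. Consider two laws for $(J,w_1,\dots,w_n)\in[k]\times(\{\pm1\}^k)^n$. Under the first, $J$ is uniform. Given $J$, all signs are independent, the signs $w_{iJ}$ have mean $\Delta$, and the others have mean zero. Under the second, all signs are independent and uniform, and $J$ is drawn from its conditional distribution given the signs under the first law. The two laws are within total variation $1/40$.

*Proof.* It suffices to compare the laws of the signs. Their likelihood ratio is $k^{-1}\sum_j\prod_i(1+\Delta w_{ij})$. Under the uniform law it has variance $((1+\Delta^2)^n-1)/k\le1/400$. The total variation is at most half the square root of this variance. ∎

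**Lemma 4.** Let $P$ be a law on a finite set, let $f(\cdot,y)$ be smooth on $\mathbb R^d$, and put $F=\mathbb E_Pf(\cdot,Y)$. Suppose that $\frac12I\preceq-\nabla^2F\preceq\frac32I$. Suppose also that $\nabla f-\nabla F$ vanishes outside the first $2b$ coordinates and has $\ell_\infty$ norm at most $C_1$. Let $\beta^*$ maximize $F$, and put $\lambda=1/(4C_1^2b)$.

Then there is a model with true law $P$ and $q_y(\beta;\beta')=\lambda f(\beta,y)$. It satisfies Assumption 1 on $\mathbb R^d$ with $\gamma=0$, $\upsilon=\lambda/2$, $\mu=3\lambda/2$ and $\xi=\lambda C_1$.

*Proof.* Put $r=\|\beta-\beta^*\|_2$. The variable $f(\beta,Y)-f(\beta^*,Y)$ has mean at most $-r^2/4$ and lies within $C_1\sqrt{2b}\,r$ of its mean. By (F1),
$$\mathbb E\,e^{\lambda[f(\beta,Y)-f(\beta^*,Y)]}\le e^{(-\lambda/4+\lambda^2C_1^2b)r^2}=1 .$$
Thus $h_\beta(y)=e^{\lambda f(\beta,y)}$ is a sub-probability density with respect to $e^{-\lambda f(\beta^*,y)}P(dy)$. Place the remaining mass on one extra symbol. At $\beta^*$ this mass is zero and the law is $P$. With a constant latent variable, $Q(\beta;\beta')=\lambda F(\beta)$. The stated constants follow, using (F1) for $\xi$. ∎

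## B Omitted Proofs

### B.1 Proof of Theorem 1

We verify the hypothesis of Lemma 2. All runs in this proof use the clean sample. Put $B=\log(4end)$ and $\ell=\lceil8\epsilon N+\log(60dK/\delta)\rceil$.

Fix a list. Let $U_t$ be the set of indices outside its first $t$ batches, so that $|U_t|\ge n/2$. For $i\in U_t$, put $x_i=[g(\beta^t,y_i)-G(\beta^t)]/\xi$. Let $\tilde x_i$ be $x_i$ with each coordinate clipped to $[-B,B]$. Call step $t$ *regular* if $\beta^t\notin\mathcal B$, or if both of the following hold:

(a) fewer than $\ell$ indices $i\in U_t$ have $\|x_i\|_\infty>B$;

(b) the average of the $\tilde x_i$ over $U_t$ has $\ell_\infty$ norm at most $1/n+2B\sqrt{\ell/n}$.

The samples in $U_t$ are independent of $\beta^t$. If $\beta^t\in\mathcal B$, Assumption 1 gives $\Pr(|x_{ij}|>x\mid\beta^t)\le4e^{-x}$. Hence $\Pr(\|x_i\|_\infty>B\mid\beta^t)\le1/(en)$, and (a) fails with probability at most $\binom n\ell(en)^{-\ell}\le e^{-\ell}$. Also $|\mathbb E[\tilde x_{ij}\mid\beta^t]|\le4e^{-B}\le1/n$, so by (F1), (b) fails with probability at most $2de^{-\ell}$.

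A fixed list therefore has an irregular step with probability at most $3dKe^{-\ell}\le\delta e^{-8\epsilon N}/20$. By Markov's inequality, with probability at least $1-\delta$ over the sample, the fraction of lists with an irregular step is at most $e^{-8\epsilon N}/20$. Fix such a sample.

Now take any $D$ with $|D|\le2\epsilon n$, and draw a uniform list avoiding $D$. By (5), it has an irregular step with probability at most $1/20$. Given the earlier batches, $I_t$ is drawn without replacement from $U_t\setminus D$, which has at least $n/4$ elements. Regularity of step $t$ is determined by the earlier batches. At a regular step with $\beta^t\in\mathcal B$ we have the following.

- The batch contains an index with $\|x_i\|_\infty>B$ with probability at most $4N\ell/(Kn)\le1/(20K)$, by (3).
- Removing $D$ changes each coordinate of the average in (b) by at most $2B|D|/|U_t|\le8B\epsilon$.
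- By (F1), the batch average of the $\tilde x_i$ is within $B\sqrt{2K\log(40dK)/N}$ of their average over $U_t\setminus D$ in every coordinate, except with probability $1/(20K)$.

By (3), $\ell/n\le1/(80N)$. So, with probability at least $17/20$, every step with $\beta^t\in\mathcal B$ satisfies
$$\Big\|\frac1{|I_t|}\sum_{i\in I_t}g(\beta^t,y_i)-G(\beta^t)\Big\|_\infty\le2\xi B\Big(4\epsilon+\sqrt{\frac{K\log(40dK)}N}\Big).$$
On this event, Lemma 1, (2) and $\sqrt{s^*/s}\le(1-\rho)/2$ give
$$\|\beta^{t+1}-\beta^*\|_2\le\frac{1+\rho}2\|\beta^t-\beta^*\|_2+\frac{1-\rho}2\,r_N .$$
Since $r_N\le R$, all iterates stay in $\mathcal B$ by induction. Therefore $\|\beta^K-\beta^*\|_2\le(\frac{1+\rho}2)^KR+r_N$, and Lemma 2 completes the proof. ∎

### B.2 Proof of Theorem 2

Put $b=\lfloor s^*/2\rfloor$, and let $u,v\in\mathbb R^b$ be the first two blocks of $\beta$. An observation is a pair $y=(x,w)$ of sign vectors, with $x\in\{\pm1\}^b$. All our objectives have the form
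$$f(\beta,y)=\langle x,u\rangle-\tfrac12\|\beta\|_2^2+\Psi_w(u,v),\tag{6}$$
and Lemma 4 turns them into models. The other coordinates of the maximizer are zero, and we suppress them. It suffices to prove each of the three terms of the bound separately.

**Step 1: the first two terms.** Take $\Psi=0$ and $x=\pm(1,\dots,1)$, with a sign of mean $0$ or $a$. The two maximizers are $a\sqrt b$ apart.

For $a=1/(2\sqrt n)$, the two sample laws are within total variation $\frac12\sqrt{e^{1/4}-1}<1/3$. For $a=\epsilon/2$, the adversary turns the first law into the second by flipping each negative sign with probability $\epsilon/2$. By Markov's inequality this exceeds the budget with probability at most $1/4$, in which case the adversary does nothing. In both cases, the error is at least $a\sqrt b/2$ with probability at least $1/3$ on one of the two instances.

**Step 2: the ingredients for the third term.** Let $L=\lceil\log_2(40T)\rceil$. We may assume $\epsilon L\le10^{-3}$, since otherwise the third term is $O(\epsilon)$. For a small absolute constant $c_0$, put
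$$m=\Big\lceil\frac{40L}\epsilon\Big\rceil,\quad\tau=\frac1{\sqrt m},\quad H=\tau^2b,\quad\Delta=c_0\tau\min\Big\{1,\sqrt{\frac bn}\Big\},\quad k=\lceil400e^{n\Delta^2}\rceil .$$
The hypothesis on $s^*$ makes $H/\log(Tm)$ larger than any prescribed absolute constant. Note also that $n\Delta^2\le c_0^2H$. We will prove the lower bound $\Delta\sqrt b/4$, which has the required order.

Draw the following vectors independently and uniformly from $\{\pm1\}^b$:

- a list $A_0$ of $m-L$ vectors;
- for each $j\in[k]$, a list $O_j$ of $L$ vectors and one further vector $e_j$.

Let $A_j$ be the union of the lists $A_0$ and $O_j$, and let $\theta_j$ be its average. For $j,j'\in[k]$, since $L^2/m\le\epsilon L/40$,
$$\|\theta_j-\theta_{j'}\|_2\le2L\sqrt b/m\le\sqrt H/100 .\tag{7}$$

Let $\sigma(t)=\tau\tanh(t/\tau)$, applied coordinate-wise. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Define
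$$\phi_j(u)=\frac{10^4}H\|\sigma(u)-\sigma(\theta_j)\|_2^2,\qquad\psi_j(v)=\langle\sigma(v),e_j\rangle,\qquad a_j(u,v)=\chi(\phi_j(u))\,\psi_j(v).$$
We have $|\sigma|\le\tau$, $|\sigma'|\le1$ and $|\sigma''|\le1/\tau$. It follows that $\|\nabla\phi_j\|_\infty=O(\tau/H)$ and $\|\nabla^2\phi_j\|_{\rm op}=O(1/H)$. Likewise $|\psi_j|\le H/\tau$, $\|\nabla\psi_j\|_\infty\le1$ and $\|\nabla^2\psi_j\|_{\rm op}\le1/\tau$. Since $\sqrt b=\sqrt H/\tau$, the product rule gives an absolute constant $C_0$ such that
$$\|\nabla a_j\|_\infty\le C_0,\qquad\|\nabla^2a_j\|_{\rm op}\le C_0/\tau .\tag{8}$$

For $j\in[k]$, let the cell $\mathcal C_j$ be the set of $(u,v)$ such that

- $\langle\sigma(u),X\rangle\ge H/10$ for some $X\in O_j$, and
- for every $j'\ne j$, we have $|\psi_{j'}(v)|\le H/20$ and $\langle\sigma(u),X\rangle\le H/20$ for all $X\in O_{j'}$.

Let $\mathcal C_0$ be the set where all the $a_j$ vanish. For $w\in\{\pm1\}^k$, define $\Phi_w=w_ja_j$ on $\mathcal C_j$ and $\Phi_w=0$ on $\mathcal C_0$.

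This function is well defined and is $2(C_0+1)$-Lipschitz in the $\ell_1$ norm. Indeed, let $\beta\in\mathcal C_j$ and $\beta'\in\mathcal C_{j'}$ for distinct $j,j'\ge1$. The conditions on $u$ force $\|\beta-\beta'\|_1\ge H/20$. Also $|a_j(\beta')|\le H/20$, so (8) gives
$$|a_j(\beta)|\le H/20+C_0\|\beta-\beta'\|_1\le(C_0+1)\|\beta-\beta'\|_1 .$$
The same bound holds for $|a_{j'}(\beta')|$. If both points lie in one cell, or one lies in $\mathcal C_0$, the claim follows directly from (8).

Extend $\Phi_w$ to $\mathbb R^{2b}$ by (F4), and then replace it by $(\Phi_w-\Phi_{-w})/2$. This keeps the Lipschitz constant and the values on the cells, and makes $\Phi_w$ odd in $w$. Finally, let $\varphi$ be a smooth probability density supported in the unit $\ell_1$ ball.

**Step 3: the two instances.** In both instances, $x$ and $w$ are independent.

*Instance 0.* Here $x$ is uniform on $A_0$, $w$ is uniform, and $\Psi_w=\Phi_w*\varphi$. By oddness, $\mathbb E\Psi_w=0$. The population objective is therefore quadratic, and its maximizer has $v=0$.

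*Instance 1.* Choose $J$ uniformly from $[k]$. Here $x$ is uniform on $A_J$, and $\Psi_w=w_J\,(a_J*\varphi)$. The coordinates of $w$ are independent, $w_J$ has mean $\Delta$, and the others have mean zero.

For small $c_0$, (8) shows that both instances satisfy the hypotheses of Lemma 4 with the same absolute constant $C_1$. The maximizer in Instance 1 satisfies
$$\beta^*=(\theta_J,0)+\Delta\nabla(a_J*\varphi)(\beta^*).$$
Hence $\|\beta^*\|_\infty\le2$ and $\|\beta^*-(\theta_J,0)\|_2\le C_0\Delta\sqrt{2b}$. Since $\nabla_va_J(\theta_J,0)=e_J$, (8) gives
$$\|\nabla_v(a_J*\varphi)(\beta^*)-e_J\|_2\le\frac{C_0}\tau\big(C_0\Delta\sqrt{2b}+1\big)\le\frac{\sqrt b}2$$
for small $c_0$ and large $H$. So the $v$-block of this maximizer has norm at least $\Delta\sqrt b/2$.

**Step 4: the samples look alike.** In Instance 1 the adversary does nothing. In Instance 0 it inspects $w_1,\dots,w_n$ and draws $J$ as in the second law of Lemma 3. Then, independently for each $i$ and with probability $L/m$, it replaces $x_i$ by a uniform member of $O_J$. The resulting $x_i$ are independent and uniform on $A_J$. If more than $\epsilon n$ points would be replaced, the adversary does nothing. By Markov's inequality this has probability at most $1/40$.

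By Lemma 3, we can couple the two experiments so that, with probability at least $1-2/40$, they have the same random vectors, the same $J$ and the same observed sample. We give the algorithm the same random bits in both.

**Step 5: the passes look alike.** Run the algorithm on Instance 1, and let $(u_t,v_t)$, $t\le T$, be its queries. We may generate $A_J$ as $m$ independent vectors and only afterwards choose which $L$ of them form $O_J$. The run does not depend on this choice. Nor does it depend on $O_j$ or $e_j$ for $j\ne J$. We claim that each of the following three events fails with probability at most $1/40$.

*(E1) For all $t$, all $j\ne J$ and all $X\in O_j$, we have $|\langle\sigma(u_t),X\rangle|\le H/40$ and $|\psi_j(v_t)|\le H/40$.*

Condition on the run. By (F1) and a union bound, the failure probability is at most $2Tk(L+1)e^{-H/3200}$. This is at most $1/40$, because $\log k\le c_0^2H+6$ and $H/\log(Tm)$ is large.

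*(E2) Every $X\in A_J$ satisfies $\langle\sigma(\theta_J),X\rangle\ge H/4$, and $\sum_{X\in A_J}\langle e,X\rangle^2\le4b\|e\|_2^2$ for all $e\in\mathbb R^b$.*

The second part follows from (F3), since $b/m=H$ is large. For the first part, let $\zeta$ be a sum of $m$ uniform signs divided by $\sqrt m$. By symmetry, each of the $b$ independent terms of $\langle\sigma(\theta_J),X\rangle$ has mean $\tau^2\,\mathbb E[\zeta\tanh\zeta]$. Using $\tanh t\ge t/(1+t)$ for $t\ge0$, the Cauchy–Schwarz inequality and $\mathbb E\zeta^4\le3$, we get
$$\mathbb E[\zeta\tanh\zeta]\ge\mathbb E\frac{\zeta^2}{1+|\zeta|}\ge\frac1{\mathbb E[\zeta^2(1+|\zeta|)]}\ge\frac1{1+\sqrt3}>\frac13 .$$
By (F1), the first part fails with probability at most $me^{-H/288}$. This proves the claim for (E2).

Call query $t$ *broad* if at least half of the vectors $X\in A_J$ satisfy $\langle\sigma(u_t),X\rangle\ge H/8$.

*(E3) For every broad query, some $X\in O_J$ satisfies $\langle\sigma(u_t),X\rangle\ge H/8$.*

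Given $A_J$ and the run, $O_J$ is a uniform $L$-subset of $A_J$. The failure probability is therefore at most $T2^{-L}\le1/40$.

Assume (E1), (E2) and (E3). Fix a query and put $e=\sigma(u_t)-\sigma(\theta_J)$. There are two cases.

- Suppose $\|e\|_2>3\sqrt H/100$. By (7) and $H\ge10^4$, every $\phi_j$ is at least $1$ on the unit $\ell_1$ ball around the query. This ball lies in $\mathcal C_0$.
- Suppose $\|e\|_2\le3\sqrt H/100$. By (E2), $\sum_{X\in A_J}\langle e,X\rangle^2\le36\cdot10^{-4}mH^2$. So fewer than $m/2$ vectors have $|\langle e,X\rangle|>H/8$, and by (E2) the query is broad. By (E1) and (E3), the unit $\ell_1$ ball around the query lies in $\mathcal C_J$.

In both cases $\Phi_w=w_Ja_J$ on that ball, for every $w$. Hence the two objectives (6) have the same values and gradients at every query.

By induction on $t$, the coupled runs coincide with probability at least $1-5/40=7/8$. When they do, the $v$-block of their common output is at distance at least $\Delta\sqrt b/4$ from that of one of the two maximizers. So one of the two experiments has error at least $\Delta\sqrt b/4$ with probability at least $7/16$. Averaging over the random vectors, and over $J$ in Instance 1, gives a fixed model with this property. ∎

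### B.3 Proof of Corollary 1

Translate the models of Theorem 2 by the known vector that equals $10$ on $[s^*]$ and $0$ elsewhere. Use this vector as the initial point $\beta^{\rm init}$. Then $\beta^*$ has exactly $s^*$ nonzero entries, and $8\sqrt{s^*}\le\|\beta^*\|_2\le12\sqrt{s^*}$.

With $R=\|\beta^*\|_2/2$, we have $\|\beta^{\rm init}-\beta^*\|_2\le2\sqrt{s^*}\le R/2$. Also $\rho=1/2$, so the prescribed sparsity level is $s=O(s^*)$. The remaining hypothesis of Wang et al. (2020) requires $(\xi/\upsilon)\sqrt{s^*}\,(\epsilon\log(nd)+\sqrt{\log d/n})$ to be at most a constant multiple of $\|\beta^*\|_2$. This holds for large $n$, as does the condition on $s^*$ in Theorem 2. Finally, $\sqrt{\epsilon s^*/n}\ge n^{-3/8}$. ∎

### B.4 Proof of Theorem 3

For the lower bound, take the objectives (6) with $d=s^*=2b\ge n$ large enough for Theorem 2. Restrict them to the ball of radius $3\sqrt b$, which contains their maximizers. On this ball, $V=O(\sqrt b)$ and $\upsilon=1/2$. The bound now follows from Section B.2.

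For the upper bound, put
$$N=\Big\lfloor\min\Big\{\frac n2,\ \sqrt{\frac n\epsilon},\ \frac{\log T}{48\epsilon}\Big\}\Big\rfloor\ge1 .$$
Replace Step 2 of Algorithm 1 by projected stochastic gradient ascent. For a list $(i_1,\dots,i_N)$, start at the center $\beta_1$ of $\Omega$ and output $\beta_{N+1}$, where
$$\beta_{t+1}=\Pi_\Omega\big(\beta_t+\eta_t\nabla f(\beta_t,z_{i_t})\big),\qquad\eta_t=\frac2{\upsilon(t+1)} .$$
The number of passes is $NM\le9n^2T^{1/6}\le T$.

As in Section B.1, we consider runs on the clean sample. Let $U_t=[n]\setminus\{i_1,\dots,i_{t-1}\}$, and define
$$\zeta_t=\Big\|\frac1{|U_t|}\sum_{i\in U_t}\nabla f(\beta_t,y_i)-\nabla F(\beta_t)\Big\|_2,\qquad p_t=\frac{2t}{N(N+1)},\qquad Z=\frac n{32V^2}\sum_{t=1}^Np_t\zeta_t^2 .$$
For a fixed list, (F2) gives $\Pr(\zeta_t>x)\le2e^{-nx^2/(16V^2)}$, and hence $\mathbb E\,e^{n\zeta_t^2/(32V^2)}\le3$. Since $\sum_tp_t=1$, convexity gives $\mathbb E\,e^Z\le3$. So, with probability at least $0.9$ over the sample, the average of $e^Z$ over all lists is at most $30$. Fix such a sample.

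Take any $D$ with $|D|\le2\epsilon n$, and write $\mathbb E_D$ for the average over lists avoiding $D$. By (5) and Jensen's inequality,
$$\mathbb E_DZ\le\log30+8\epsilon N .$$
Let $\varepsilon_t$ be the difference between the conditional mean of the $t$-th gradient and $\nabla F(\beta_t)$. The index $i_t$ is uniform on $U_t\setminus D$, so $\|\varepsilon_t\|_2\le\zeta_t+8\epsilon V$.

Put $r_t=\|\beta_t-\beta^*\|_2$. Strong concavity gives $\langle\nabla F(\beta_t),\beta_t-\beta^*\rangle\le-\upsilon r_t^2$. Together with $2\|\varepsilon_t\|_2r_t\le\upsilon r_t^2+\|\varepsilon_t\|_2^2/\upsilon$, this yields
$$\mathbb E_Dr_{t+1}^2\le(1-\eta_t\upsilon)\,\mathbb E_Dr_t^2+\frac{\eta_t}\upsilon\,\mathbb E_D\|\varepsilon_t\|_2^2+\eta_t^2V^2 .$$
Multiplying by $t(t+1)$ and summing, we obtain
$$\upsilon^2\,\mathbb E_Dr_{N+1}^2\le\sum_{t=1}^Np_t\,\mathbb E_D\|\varepsilon_t\|_2^2+\frac{4V^2}N .\tag{9}$$
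The right side is at most
$$V^2\Big(\frac{64(\log30+8\epsilon N)}n+128\epsilon^2+\frac4N\Big)\le CV^2\Big(\epsilon^2+\frac1N\Big),$$
because $N\le n$ and $\epsilon N^2\le n$. By Markov's inequality, the hypothesis of Lemma 2 holds with $r=O\big((V/\upsilon)(\epsilon+N^{-1/2})\big)$. The success probability is at least $0.9-e^{-n}\ge3/4$, and substituting the value of $N$ gives the stated bound. ∎
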